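# Polynomial Iteration Bounds with Sublinear Masters for Two-stage Stochastic Linear Programs with Fixed Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many iterations are needed to solve a two-stage stochastic linear program when the master problem is much smaller than the set of $N$ scenarios. We assume fixed and relatively complete recourse and a bounded first stage. We count passes over the scenarios and bits sent to the master, and leave computation unrestricted. For every integer $r$ we give a randomized algorithm that makes $\nu^{O(r)}$ passes and sends $N^{1/r}$ times a polynomial number of bits per pass. Here $\nu$ is linear in the number $n$ of first-stage variables and the number of second-stage rows, and only logarithmic in $N$ and in the *number of digits* of the data and the accuracy. The algorithm returns a near-optimal solution and a small, nearly sufficient scenario partition. For simple recourse it returns a small completely sufficient partition and the exact optimal value. The exponent has the right order. For one-row simple recourse with $r\ge2$, $n^{Cr^2}\le N\le 2^n$ and coefficients of at most $N^{c/r}$ bits, where $C$ and $c$ are constants, the best possible number of passes with $N^{1/r}$ bits per pass is $n^{\Theta(r)}$.

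## 1 Introduction

We consider the two-stage stochastic linear program

$$z^*=\min_{x\in X}\ c^\top x+\sum_{k=1}^N f_k(x),\qquad f_k(x)=\min_{y\ge0}\{d^\top y\mid T^kx+Wy\ge h^k\}.\tag{1}$$

Throughout, $X\subseteq\mathbb R^n_+$ is a nonempty polytope, $W$ has $m$ rows, $N\ge2$, the data are integers, and every $f_k$ is finite on $X$. Let $V$ be the number of vertices of $\Lambda=\{\lambda\ge0\mid W^\top\lambda\le d\}$. On $X$, the function $f_k$ is the maximum of the affine functions $\lambda^\top(h^k-T^kx)$ over these vertices. We call these functions its *pieces*. *Simple recourse* is the case where $W$ is a column of ones and $d=1$, so that $V=m+1$.

Song and Luedtke [20] relax (1) by partitioning the scenarios and adding up the constraints within each component. A partition is *$\epsilon$-sufficient* if this relaxation has value at least $z^*-\epsilon$, and *completely sufficient* if it has value $z^*$. For simple recourse they prove that a completely sufficient partition of size independent of $N$ exists. They point out that this bounds neither the number of iterations needed to find it nor the size of the master problems met on the way.

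Either quantity can be made small at the expense of the other, since the partition into singletons needs one iteration. The question is whether both can be small together, for all data. We use a model that does not depend on a particular refinement or merging rule.

**Definition 1** A *sweep with register size $S$* visits the scenarios in index order, carrying a register of $S$ bits. Each scenario updates the register using its own data, its private notes, public random bits and whatever the master has broadcast. The master knows $c,X,W,d,N$ and receives the final content of the register. Computation is unrestricted.

An iteration of the L-shaped method is a sweep that accumulates $n+1$ numbers. An iteration of an adaptive partition method is a sweep that accumulates the data of each component, so $S$ is proportional to the partition size. A partition is *found* when every scenario knows its component.

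Let $B$ be the encoding length of $c,X,W,d$ together with the longest single scenario. For $0<\epsilon<1$ put

$$\beta=B+\log(N/\epsilon),\qquad \nu=n+m+\log N+\log\beta .$$

All hidden constants are absolute.

**Theorem 1** *For every integer $r\ge1$ there is a randomized algorithm with register size $N^{1/r}\beta^{O(1)}$ that makes $\nu^{O(r)}$ sweeps. With probability at least $2/3$, it finds an $\epsilon$-optimal solution of (1) and an $\epsilon$-sufficient partition with at most $V+n$ components.*

*If $\Lambda$ has integral vertices, as for simple recourse, then the same bounds with $\beta=B+\log N$ suffice to find $z^*$ and a completely sufficient partition with at most $V+n$ components.*

For example, a master of size about $\sqrt N$ permits a number of iterations polynomial in $n$, $m$, $\log N$, $\log B$ and $\log\log(1/\epsilon)$. The algorithm does not run in polynomial time: its local computations enumerate exponentially large families. The next result calibrates the exponent in Theorem 1.

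**Theorem 2** *Let $n,r\ge1$ and $q=\binom{n+r}{r}$. Consider simple recourse instances with $m=1$, $n$ variables, $N$ scenarios and coefficients of $O(q^3\log N)$ bits. An algorithm that computes $z^*$ on all of them with probability at least $2/3$, in fewer than $q$ sweeps, has $S\ge N^{1/r}/(4q)^6$.*

**Corollary 1** *There are constants $C,c_0>0$ such that the following holds for $n,r\ge2$ and $n^{Cr^2}\le N\le2^n$. Consider simple recourse with $m=1$, $X$ a box, and coefficients of at most $N^{c_0/r}$ bits. The least number of sweeps in which $z^*$ can be computed with probability $2/3$ and register size $N^{1/r}$ is $n^{\Theta(r)}$.*

The partition approach builds on [3, 8] and was extended to general distributions in [9, 19]. To our knowledge, earlier worst-case bounds with a sublinear master either grow at least linearly with the number of digits or grow exponentially with the dimension. Cutting-plane methods are of the first kind, as is the streaming interior point method for linear programs in [14]. Prune-and-search [16, 22] is of the second kind. Its streaming version for linear programs takes $O(r^{n-1})$ passes with memory about $N^{1/r}$ [5].

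For a *maximum* over scenarios, Clarkson's algorithm [7] avoids both drawbacks, and Assadi, Karpov and Zhang [1] implement it in $O(nr)$ passes. That algorithm relies on the fact that $n+1$ scenarios determine the optimum, which fails for a *sum*. Theorem 1 is a counterpart for sums. Theorem 2 shows that the linear dependence on $r$ cannot carry over. For $n=1$ it is essentially the known bound for medians [12, 17].

Our algorithm combines several earlier ideas. These are Clarkson's random subdivisions [6], used as containers in the manner of [4], his reweighting [7], the halving method of online learning [13], and fixing dual variables from an approximate solution, as in Tardos [21]. The main new step is Lemma 3. It turns an inexact aggregation into one scenario whose predicted dual solution is provably wrong, at a cost doubly logarithmic in the accuracy. The lower bound uses pointer chasing [18] and a recursion familiar from [2].

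Section 2 presents the algorithm and proves Theorem 1. Section 3 proves Theorem 2 and Corollary 1.

## 2 The recursive aggregation algorithm

The algorithm predicts a dual solution for most scenarios and aggregates these scenarios. It treats the others individually, by recursion. It then either solves the problem or identifies one wrong prediction, and it can be wrong only $\nu^{O(1)}$ times.

We use two standard facts.

- *Centerpoints* [15]. A finite multiset in $\mathbb R^j$ has a point in its convex hull such that every closed halfspace containing that point contains at least a $1/(j+1)$ fraction of the multiset.
- *Nets.* Give the scenarios positive weights and fix a family of $2^{\nu^{O(1)}}$ sets of scenarios. A weighted sample of size $\nu^{O(1)}/\eta$ is an *$\eta$-net* with high probability, meaning that it meets every set of the family with at least an $\eta$ fraction of the weight. This follows from a union bound. One sweep draws the sample by reservoir sampling.

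We may assume $r\le\lceil\log N\rceil$. The sample sizes can then be chosen so that all $\nu^{O(r)}$ samples drawn below are nets with probability at least $0.9$. We condition on this event, and stop the algorithm if it exceeds its bounds.

### 2.1 Preprocessing and subproblems

We have $\log V=\nu^{O(1)}$. The points of $X$ and the coefficients of the pieces are bounded by $2^{O(B)}$. Let $\gamma$ be a sufficiently small power of two with $\log(1/\gamma)=\beta^{O(1)}$.

Round the coefficients of every piece to multiples of $\gamma$. Then, in scenario $k$, replace $x$ by $x+\xi_k$. The coordinates of the $\xi_k$ are public, independent and uniform on $\gamma^2\{0,\dots,1/\gamma-1\}$. Each piece changes by at most $\epsilon/(2N)$ on $X$, and its coefficients become multiples of $\gamma^3$. Until Section 2.5, $f_k$ denotes the maximum of the modified pieces.

A *breakpoint hyperplane* of scenario $k$ is a set on which two of its pieces with different gradients agree. With probability at least $0.99$,

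$$\text{no point lies on breakpoint hyperplanes of more than } n \text{ scenarios.}\tag{2}$$

Indeed, the normals of $n+1$ such hyperplanes are linearly dependent. If the hyperplanes belong to different scenarios, a common point forces a nontrivial affine equation on the shifts. This has probability at most $\gamma$, and there are at most $(NV^2)^{n+1}$ choices. We assume (2) from now on.

The recursion solves problems of the form

$$f^*=\min_{x\in Y}f(x),\qquad f(x)=\varphi(x)+\sum_{k\in I}f_k(x),\tag{3}$$

to an additive tolerance $\delta$. The master knows the polytope $Y\subseteq X$ and the convex polyhedral function $\varphi$. Each scenario knows whether it belongs to $I$. We write $\operatorname{gap}(x)=f(x)-f^*$.

One sweep adds up the pieces that are maximal at a given point. It therefore yields the value and a subgradient of $f$ exactly.

### 2.2 Candidates and predictions

Put $\rho=N^{1/r}$ and suppose $|I|>4n\rho$. A scenario *splits* a simplex if none of its pieces equals $f_k$ on the whole simplex.

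The breakpoint hyperplanes of all scenarios and the constraints of $X$ determine $2^{\nu^{O(1)}}$ vertices. Hence there are $2^{\nu^{O(1)}}$ simplices with at most $n+1$ of these as vertices. Draw a $1/(4\rho)$-net of $I$, with equal weights, for the sets of scenarios that split these simplices. The master then subdivides $X$ by the breakpoint hyperplanes of the sampled scenarios.

**Definition 2** A *candidate* $\sigma$ consists of a set $E$ of at most $n$ scenario indices and a simplex. The simplex is spanned by vertices of this subdivision and is split by no sampled scenario. The candidate is *silent* on $k\in I$ if $k\in E$ or if $k$ splits the simplex. Otherwise $\ell_{k,\sigma}$ denotes the first piece that equals $f_k$ on the simplex.

**Lemma 1** *There are $2^{\nu^{O(1)}}$ candidates, and each is silent on at most $|I|/(2\rho)$ scenarios. There is a candidate $\sigma^*$ such that, for every $k$ on which it is not silent,*

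$$f_k(x)-\ell_{k,\sigma^*}(x)\le\operatorname{gap}(x)\qquad\forall x\in Y.\tag{4}$$

Proof: The count is immediate. By the net property, a candidate is silent on at most $|I|/(4\rho)+n\le|I|/(2\rho)$ scenarios.

Let $x^*$ solve (3). It lies in a closed cell of the subdivision, and each sampled $f_k$ equals a single piece on that cell. By Carathéodory's theorem, $x^*$ lies in a simplex spanned by vertices of the cell. Form $\sigma^*$ from this simplex and the set $E$ of scenarios with a breakpoint hyperplane through $x^*$. This is allowed by (2).

If $\sigma^*$ is not silent on $k$, then $f_k=\ell_{k,\sigma^*}$ near $x^*$. So $x^*$ is a local, and hence global, minimizer over $Y$ of the convex function $f-f_k+\ell_{k,\sigma^*}$. This is (4). □

The master maintains a set $\Sigma$ of surviving candidates. Let $G$ be the set of scenarios in $I$ on which more than half of $\Sigma$ is silent, and let $J=I\setminus G$. Double counting gives

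$$|G|\le|I|/\rho.\tag{5}$$

For $k\in J$, regard the pieces $\ell_{k,\sigma}$ of the surviving candidates that are not silent on $k$ as a multiset in $\mathbb R^{n+1}$. Let $\ell_k^\circ$ be a centerpoint of it, chosen by a fixed rule. As a convex combination of pieces, $\ell_k^\circ$ is at most $f_k$.

Round its coefficients down to a common fine grid. Since $X\subseteq\mathbb R^n_+$, this gives a *prediction* $\ell_k$ with

$$\ell_k^\circ-\delta/(4N)\le\ell_k\le\ell_k^\circ\quad\text{on }X.\tag{6}$$

Scenario $k$ can compute $\ell_k$ from its data and $\Sigma$, and so can anyone who has read that scenario. One sweep gives the master the aggregate $\sum_{k\in J}\ell_k$.

### 2.3 The aggregated upper model

Let $D_k=f_k-\ell_k\ge0$ be the prediction error, and define

$$F=\varphi+\sum_{k\in G}f_k+\sum_{k\in J}\ell_k,\qquad U=F+N\max_{k\in J}D_k .$$

Both functions are convex. Since $f=F+\sum_{k\in J}D_k$, we have

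$$0\le U-f\le N\max_{k\in J}D_k.\tag{7}$$

One sweep evaluates $U$ at a point and reads a scenario that attains the maximum there.

**Lemma 2** *On any nonempty polytope $Y'\subseteq Y$, the function $U$ can be minimized to within $\delta/2$ using $O(n\log N)$ sweeps and $O(n\log N)$ problems of the form (3) with scenario set $G$ and tolerance $\delta/2$.*

Proof: Give each $k\in J$ weight one, and perform $t=2(n+1)\lceil\log_2(2N)\rceil$ rounds. In round $i$, draw a $1/(4n+4)$-net $R_i$ for the sets $\{k\in J\mid D_k(x)>\tau\}$, where $(x,\tau)\in\mathbb R^{n+1}$. Such a set is determined by the position of $(x,\tau)$ relative to at most $NV$ hyperplanes, so there are $2^{\nu^{O(1)}}$ of them.

Minimize $F+N\max_{k\in R_i}D_k$ over $Y'$ to within $\delta/2$. This is a problem (3) with scenario set $G$, because the master knows all the other terms. Let $x_i$ be the result. Double the weight of each $k$ with $D_k(x_i)>\max_{k'\in R_i}D_{k'}(x_i)$.

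The doubled set misses $R_i$, so the total weight grows by a factor of at most $1+1/(4n+4)$. Hence any one scenario is doubled at most

$$\log_2N+\frac{t\log_2e}{4n+4}<\frac{t}{n+1}$$

times. If $k$ is not doubled in round $i$, then $x_i$ belongs to the closed convex set

$$C_k=\{x\in Y'\mid F(x)+ND_k(x)\le\min\nolimits_{Y'}U+\delta/2\}.$$

Let $\bar x$ be a centerpoint of $x_1,\dots,x_t$. If $\bar x\notin C_k$, some closed halfspace contains $\bar x$ and misses $C_k$. That halfspace contains fewer than $t/(n+1)$ of the $x_i$, a contradiction. So $\bar x$ lies in every $C_k$, as required. □

### 2.4 Finding a wrong prediction

By (4) and (7), a point where $U-f$ is large relative to the gap exposes a wrong prediction. The difficulty is that we do not know at which scale to look for such a point. We use the level sets of $U$ to guess the shape of the level sets of $f$, and we bisect on the logarithm of the scale.

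**Lemma 3** *Let $f\le U$ be convex on $Y$, and let $\max_YU-\min_YU\le\Omega$, where $\Omega\ge\delta$. Suppose that we can evaluate $f$ with a subgradient, and can minimize $U$ to within $\delta/2$ on any subpolytope of $Y$. Then, with a number of these operations polynomial in $n$, $\log N$ and $\log\log(4\Omega/\delta)$, we can find either a point with $\operatorname{gap}(x)\le\delta$ or a point with*

$$U(x)-f(x)\ge\max\{4N\operatorname{gap}(x),\ \delta/2\}.\tag{8}$$

*The procedure reports which of the two it has found.*

Proof: We work in the affine hull of $Y$ and may assume that its dimension $n'$ is positive. Let $x_0$ minimize $U$ on $Y$ to within $\delta/2$, and put $\theta=U(x_0)$. Steps 1 and 2 describe a test for a given scale $\alpha\ge\delta$.

*Step 1: enclosing a level set of $U$.* For $j=1,\dots,n'$, choose an affine function $g$ that vanishes at $x_0,\dots,x_{j-1}$ and has $\max_Y|g|=1$. For a power of two $w$, approximately minimize $U$ on $Y\cap\{g\ge w\}$ and on $Y\cap\{g\le-w\}$. Call $w$ *successful* if one of the results has $U\le\theta+2\alpha$.

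If $w$ is unsuccessful, then $|g|<w$ on $\{U\le\theta+\alpha\}$. The value $w=2$ is unsuccessful. Every $w\le\delta/\Omega$ is successful, as one sees by moving from $x_0$ a fraction $w$ of the way to a point with $|g|=1$.

Bisection on the exponent therefore finds a successful $w$ with $2w$ unsuccessful, in $O(\log\log(4\Omega/\delta))$ trials. Let $x_j$ be the point found for $w$, and put $g_j=g/(2w)$.

The matrix $(g_j(x_i))_{i,j\ge1}$ is triangular, with diagonal entries at least $1/2$ in absolute value. So $g_1,\dots,g_{n'}$ are coordinates centered at $x_0$. In these coordinates the simplex $\Delta=\operatorname{conv}(x_0,\dots,x_{n'})$ has volume at least $2^{-n'}/n'!$, and $f\le U\le\theta+2\alpha$ on $\Delta$. By convexity, for every $a\ge1$,

$$x\in Y,\ U(x)\le\theta+a\alpha\quad\Longrightarrow\quad\max_j|g_j(x)|\le a.\tag{9}$$

*Step 2: comparing with $f$.* Let $Q=\{x\in Y\mid \max_j|g_j(x)|\le64N\}$. By (9), $\Delta\subseteq Q$.

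We use the center-of-gravity method. Started on a convex body $Z_0$, it evaluates $f$ at the centroid of the current body and cuts with the subgradient. Each cut removes at least a $1/e$ fraction of the volume [11], and removes only points that are no better than the centroid. So for any convex body $Z\subseteq Z_0$, it finds a point of $Z_0$ with $f\le\max_Zf$ within $O(1+\log(\operatorname{vol}Z_0/\operatorname{vol}Z))$ evaluations. For all the bodies below, this bound is $O(n\log(nN))$.

Run the method for that many steps on each set $Q\cap\{\pm g_j\ge32N\}$ of positive volume. If it finds a point $z$ with $f(z)\le\theta+2\alpha$, call $\alpha$ *far*. By (9),

$$f(z)\le\theta+2\alpha,\qquad U(z)\ge\theta+32N\alpha.\tag{10}$$

Otherwise call $\alpha$ *near*. In this case the convex set $L=\{x\in Y\mid f(x)\le\theta+2\alpha\}$ lies in $Q$. If it did not, it would contain a point $u\in Q$ with $\pm g_j(u)=64N$ for some $j$ and sign. The body $Z=\frac34u+\frac14\Delta$ would then lie in $L\cap Q\cap\{\pm g_j\ge32N\}$, and $\alpha$ would be far.

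So for near $\alpha$, a minimizer $x^*$ of $f$ lies in $Q$. Put $\eta=1/(48N)$ and run the method on $Q$. Taking $Z=(1-\eta)x^*+\eta\Delta$, we obtain a point $y$ with

$$\operatorname{gap}(y)\le\eta(\theta+2\alpha-f^*).\tag{11}$$

*Step 3: choosing the scale.* Consider the scales $\alpha=2^i\delta$ for $i\ge0$. By (10), every $\alpha\ge\Omega$ is near. Bisection on $i$, with $O(\log\log(4\Omega/\delta))$ tests, finds a near $\alpha$ such that either $\alpha=\delta$ or $\alpha/2$ is far. No monotonicity is needed for this.

Let $y$ be the point obtained for $\alpha$, and let $\kappa=\theta-f(y)$, a number that we know. Substituting $\theta-f^*=\kappa+\operatorname{gap}(y)$ in (11) gives

$$\operatorname{gap}(y)\le2\eta(\kappa+2\alpha)\le\max\{\kappa,\alpha\}/(8N).$$

There are three cases.

- If $\kappa\ge\alpha$, then $U(y)-f(y)\ge\kappa-\delta/2\ge\kappa/2$. So $y$ satisfies (8).
- If $\kappa<\alpha=\delta$, then $\operatorname{gap}(y)\le\delta$.
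- If $\kappa<\alpha$ and $\alpha/2$ is far, take the point $z$ obtained for $\alpha/2$. By (10), $\operatorname{gap}(z)\le\kappa+\operatorname{gap}(y)+\alpha<3\alpha$ and $U(z)-f(z)\ge15N\alpha$. So $z$ satisfies (8). □

### 2.5 The algorithm and its analysis

**Algorithm 1** Solve$(I,\varphi,Y,\delta)$

1. If $|I|\le4n\rho$, read all scenarios of $I$ and return an optimal solution of (3).
2. Draw a net and let $\Sigma$ be the set of all candidates.
3. Repeat:
   - (a) Determine $G$, $J$ and the predictions from $\Sigma$, and aggregate the predictions.
   - (b) Apply Lemma 3. Minimize $U$ by Lemma 2, using calls Solve$(G,\cdot,\cdot,\delta/2)$.
   - (c) If the resulting point $x$ is reported to have $\operatorname{gap}(x)\le\delta$, return it.
   - (d) Otherwise read a scenario $k\in J$ that maximizes $D_k(x)$. Delete from $\Sigma$ every $\sigma$ that is not silent on $k$ and has $\ell_{k,\sigma}(x)\le\ell^\circ_k(x)$.

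**Proposition 1** *Algorithm 1 returns a $\delta$-optimal solution of (3) after at most $\nu^{O(1)}$ repetitions of step 3.*

Proof: Assume inductively that the recursive calls are correct. In step 3(d), inequalities (7) and (8) give

$$D_k(x)\ge\max\{4\operatorname{gap}(x),\ \delta/(2N)\}.$$

Hence $D_k(x)-\operatorname{gap}(x)\ge3\delta/(8N)$, and (6) yields $f_k(x)-\ell_k^\circ(x)>\operatorname{gap}(x)$. By (4), either $\sigma^*$ is silent on $k$ or $\ell_{k,\sigma^*}(x)>\ell_k^\circ(x)$. So $\sigma^*$ is never deleted.

The affine functions $\ell$ with $\ell(x)\le\ell_k^\circ(x)$ form a closed halfspace of $\mathbb R^{n+1}$ that contains the centerpoint $\ell_k^\circ$. At least half of $\Sigma$ is not silent on $k$. So step 3(d) deletes at least a $1/(2n+4)$ fraction of $\Sigma$. Since $\Sigma$ starts with $2^{\nu^{O(1)}}$ members and never becomes empty, this can happen only $\nu^{O(1)}$ times. □

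Proof of Theorem 1: *Resources.* We call Algorithm 1 on all scenarios, with $Y=X$ and a tolerance $\delta_0$ satisfying $\log(1/\delta_0)=\beta^{O(1)}$. By (5), a call at depth $j$ has at most $N/\rho^j$ scenarios, so the depth is less than $r$.

Each level halves the tolerance and adds to $\varphi$ terms bounded by $N2^{O(B)}$. So in every call $\log(\Omega/\delta)=\beta^{O(1)}$, and the predictions have coefficients of $\beta^{O(1)}$ bits. By Lemmas 2 and 3 and Proposition 1, a call makes $\nu^{O(1)}$ sweeps and $\nu^{O(1)}$ recursive calls. The total is $\nu^{O(r)}$ sweeps.

The register holds at most $\rho\nu^{O(1)}$ scenarios and a few sums. Its size is therefore $N^{1/r}\beta^{O(1)}$.

*Solving the modified problem exactly.* Its epigraph is a polyhedron in $\mathbb R^{n+1}$ whose inequalities have $\beta^{O(1)}$ bits each. We use the standard perturbation and rounding for such polyhedra [10]. Take $\varphi(x)=c^\top x+\sum_j\zeta^jx_j$, with $\zeta$ and $\delta_0$ sufficiently small and of $\beta^{O(1)}$ bits. The minimizer $\tilde x$ is then unique, is also optimal for $\zeta=0$, and is recovered from any $\delta_0$-optimal point by continued fractions.

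Let $\tilde z$ be its value for $\zeta=0$. The modified objective is within $\epsilon/2$ of the original one on $X$. So $\tilde x$ is $\epsilon$-optimal for (1), and $|\tilde z-z^*|\le\epsilon/2$.

*The partition.* Make a singleton of each scenario with a breakpoint hyperplane through $\tilde x$. By (2) there are at most $n$ of them. Every other scenario $k$ chooses a vertex $\lambda^k$ of $\Lambda$ whose modified piece is maximal at $\tilde x$. Group these scenarios by $\lambda^k$. This gives at most $V+n$ components.

Replace each grouped $f_k$ by its chosen modified piece. The resulting convex function agrees with the modified objective near $\tilde x$, so its minimum over $X$ is $\tilde z$. Since $\lambda^k$ is constant on each group, weak duality shows that the objective of the partition relaxation is at least this function minus $\epsilon/2$. Its value is therefore at least $\tilde z-\epsilon/2\ge z^*-\epsilon$.

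*Integral vertices.* In this case, $z^*$ and the value of any partition relaxation are minima over $X$ of maxima of affine functions with integer coefficients of $O(B+\log N)$ bits. Their denominators have $(B+\log N)^{O(1)}$ bits. For a suitable $\epsilon$ of that bit length, an $\epsilon$-sufficient partition is completely sufficient, and rounding $\tilde z$ gives $z^*$. □

The private notes used here are functions of a scenario's data, the public random bits and the master's history. So the algorithm also runs in the multi-pass streaming model with free randomness and unrestricted computation. Storing the whole history multiplies the space by $\nu^{O(r)}$.

## 3 A lower bound for simple recourse

Put $p=q-1$, so that $p\ge r$, and put $K=\lfloor(N/q)^{1/r}\rfloor$. We may assume $K\ge2$, since otherwise Theorem 2 only asserts a bound below one. Let $M$ be the least power of two with $M\ge16pK$.

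We build $p+1$ blocks of scenarios. Each block holds a pointer to the relevant scenario of the next block. Random offsets keep the geometry from revealing the pointers early.

### 3.1 A schedule of scales

We define a word $w(n,r)$ whose letters have a level and a weight. Let $A(n,r)$ be the largest total weight of a single level in it. The word is empty if $nr=0$. Otherwise it consists of $w(n-1,r)$, then one letter of level $n$ and weight $1+A(n-1,r)+A(n-1,r-1)$, then $w(n,r-1)$.

The word has $\binom{n+r}{r}-1=p$ letters. Also

$$A(n,r)\le A(n,r-1)+A(n-1,r)+A(n-1,r-1)+1,$$

so $A(n,r)\le q^2$ by induction and Pascal's rule.

A letter of level $l$ is flanked by two maximal runs of lower letters, which have the form $w(l-1,j)$ and $w(l-1,j-1)$. Its weight exceeds the total weight of any one level in these two runs.

Let $l_t$ be the level of letter $t$, and define

$$H(s)=\{t\le s\mid l_t\ge l_{t'}\text{ for all }t\le t'\le s\}.$$

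Induction on the definition of the word gives $|H(s)|\le r$. Moreover, $H(s+1)$ consists of an initial segment of $H(s)$ followed by $s+1$.

Let $\alpha_{s,l}$ be the total weight of level $l$ among the first $s$ letters. With $e_l$ the $l$-th unit vector, set

$$a_s=(M^{\alpha_{s,1}},\dots,M^{\alpha_{s,n}}),\qquad v_t=M^{-\alpha_{t-1,l_t}}e_{l_t}.$$

**Lemma 4** *Let $H(s)=\{t_1<\dots<t_b=s\}$, $t_0=0$ and $\sigma_i=a_s^\top v_{t_i}$. Then $\sigma_i$ is a power of $M$ in $[M,M^{q^2}]$, and $a_s^\top v_t\le\sigma_i/M$ whenever $t>t_{i-1}$ and $t\ne t_i$.*

Proof: For $t\le s$, the exponent of $a_s^\top v_t$ is the total weight of level $l_t$ in $[t,s]$. For $t>s$ it is at most zero. This settles the first claim and the case $t>s$.

The letters in $(t_{i-1},t_i)$ have level below $l_{t_i}$, and those in $(t_i,s]$ have level at most $l_{t_i}$. If $l_t=l_{t_i}$, then $t>t_i$ and the exponent is smaller. Otherwise, note that every lower letter in $(t_{i-1},s]$ lies in a run flanking a letter of level $l_{t_i}$ in $[t_i,s]$. Summing the property of the weights over these letters again shows that the exponent is smaller. □

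### 3.2 The random instance

Let $\gamma=M^{-q^2-1}$. Independently draw $j_1,\dots,j_{p+1}$ uniformly from $\{0,\dots,K-1\}$ and $u_1,\dots,u_p$ uniformly from $\gamma\mathbb Z\cap[\frac14,\frac38)$. Put

$$z_t=j_t+u_t,\qquad x^*=\sum_{t=1}^pz_tv_t,\qquad X=[0,M]^n,\qquad c=0.$$

Fix a block $s\in\{0,\dots,p\}$ and use the notation of Lemma 4, with $b=0$ for $s=0$. The block has a *table* with two kinds of cells, indexed by strings of digits in $\{0,\dots,K-1\}$:

- an *offset* $L(k)\in\gamma\mathbb Z\cap[\frac14,\frac12)$ for each string $k$ of length $1,\dots,b-1$;
- a *pointer* $\pi(k)\in\{0,\dots,K-1\}$ for each string $k$ of length $b$.

The *true string* is $(j_{t_1},\dots,j_{t_b})$. We plant the pointer $j_{s+1}$ at the true string. For $i<b$ we plant the offset

$$L(j_{t_1},\dots,j_{t_i})=u_{t_i}+\gamma\lfloor\varepsilon_i/\gamma\rfloor,\qquad \varepsilon_i=\sum_{t_{i-1}<t<t_i}z_t\,a_s^\top v_t/\sigma_i .$$

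By Lemma 4, $0\le\varepsilon_i\le1/16$, so this is an allowed value. All other cells are independent and uniform.

Number the strings of length $b$ lexicographically from $1$ to $K^b$, and let $i_s$ be the number of the true string. For $s\ge1$ and the string $k$ with number $i$, put

$$\theta_s(i)=\sum_{h=1}^b\sigma_hk_h+\sum_{h=1}^{b-1}\sigma_hL(k_1,\dots,k_h).$$

Consecutive values of $\theta_s$ differ by at least $\sigma_b$. This is clear if the two strings differ only in the last digit. If they first differ in digit $h<b$, the difference is at least $\sigma_h(3/4-pK/M)\ge\sigma_b$.

The difference $a_s^\top x^*-\theta_s(i_s)$ has three parts. The first is $\sigma_bu_s$. The second consists of the rounding errors in the offsets, which total at most $p\gamma M^{q^2}\le\sigma_b/16$. The third consists of the terms with $t>t_{b-1}$ and $t\neq s$, which total at most $\sigma_b/16$. So the difference lies in $[\sigma_b/4,\sigma_b/2]$, and

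$$a_s^\top x^*-\theta_s(i)\ge\tfrac14\ \ (i\le i_s),\qquad a_s^\top x^*-\theta_s(i)\le-\tfrac12\ \ (i>i_s).\tag{12}$$

Let $\omega_s=KM^{(q^2+r+1)(p+1-s)}$. For $s<p$ and the string $k$ with number $i$, keep the first $|H(s+1)|-1$ digits of $k$ and append $\pi(k)$. Let $i^+$ be the number of this string in block $s+1$. Then $i_s^+=i_{s+1}$. Define

$$\psi_s(i,x)=-\omega_{s+1}\,i^+a_{s+1}^\top x\ \ (s<p),\qquad\psi_p(i,x)=\pi(k),\qquad\psi_s(0,x)=0 .$$

Each scenario has recourse cost $\max\{0,g(x)\}$ for an affine function $g$. Block $0$ has the single scenario $g=\omega_0+\psi_0(1,x)$. Block $s\ge1$ has the $K^b$ scenarios

$$g_{s,i}(x)=\omega_s\big(a_s^\top x-\theta_s(i)\big)+\psi_s(i,x)-\psi_s(i-1,x).$$

There are at most $qK^r\le N$ scenarios, and we pad with zero scenarios. Their coefficients are integers of $O(q^3\log N)$ bits. The scenarios of a block depend only on its table. We present the blocks in the order $p,p-1,\dots,0$.

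**Lemma 5** *The optimal value is an integer congruent to $j_{p+1}$ modulo $K$.*

Proof: Since $a_{s+1}^\top x^*\le pKM^{q^2}$, the $\psi$-terms of a scenario in block $s$ contribute at most $\omega_s/16$ in absolute value at $x^*$. By (12), the functions that are positive at $x^*$ are exactly that of block $0$ and the $g_{s,i}$ with $i\le i_s$.

Their sum is a lower bound on the objective everywhere and equals it at $x^*\in X$. The terms in $x$ telescope because $i_s^+=i_{s+1}$. So the sum is the constant

$$\omega_0-\sum_{s\ge1}\sum_{i\le i_s}\omega_s\theta_s(i)+j_{p+1}.$$

All terms but the last are multiples of $K$. □

### 3.3 The information bound

Proof of Theorem 2: By averaging, we may take the algorithm to be deterministic and to make exactly $p$ sweeps. Call the content of the register after block $s$ a *message* of that block. It is a function of the block's table and the earlier messages. Let $\mathbf P$ be the law of $(j,u)$ and the messages.

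*An auxiliary experiment.* We define a second law $\mathbf Q$. For each block keep a set $R_s$ of tables, initially all of them. When block $s$ is due to send a message, draw a uniform table from $R_s$ and record its message. Then retain in $R_s$ the tables that would send that message.

In sweep $t$, perform *step $t$* between the messages of blocks $t$ and $t-1$. This step draws $j_t$ and $u_t$. It plants the pointer of block $t-1$, and one offset in each block $s>t$ with $t\in H(s)$. Step $p+1$ draws $j_{p+1}$ and plants the last pointer after the algorithm has given its output.

To plant a value means to retain the tables that have this value in the given cell. Let $\chi$ be the fraction of $R_s$ retained, multiplied by the number of allowed values of the cell. Abort if $\chi<1/2$.

Under $\mathbf P$, given $(j,u)$, the tables are independent and uniform subject to the planted values. The tables consistent with given messages form a product set. Telescoping the sizes of the $R_s$ shows that every completed run has

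$$\mathbf P(\text{run})=\mathbf Q(\text{run})\prod\chi,$$

where the product is over all plantings.

Put $\Xi=\sum2(1-\chi)_+$. On completed runs $\prod\chi\ge1-\Xi$, and on aborted runs $\Xi\ge1$. Under $\mathbf Q$, a run is completed with the correct value of $j_{p+1}$ with probability at most $1/K$. Summing over the completed runs with a wrong answer, and using Lemma 5, gives

$$\mathbf P(\text{success})\le1/K+\mathbb E_{\mathbf Q}\,\Xi.\tag{13}$$

*One planting.* The planting in block $0$ has $\chi=1$. Every other planted cell is selected among $K$ sibling cells by a digit $j_t$, and the set $R_s$ does not change from just before step $t$ until that planting. For offsets this is immediate. For the pointer of block $t$, it holds because that block sends no message between steps $t$ and $t+1$.

Given the history before step $t$, and given $j_t$, the planted value takes each allowed value with at most twice the uniform probability. So the conditional mean of $(1-\chi)_+$ is at most twice the average, over the $K$ cells, of the total variation distance between the uniform law and the law of the cell in $R_s$.

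Let $\Phi$ be the natural logarithm of the ratio between the number of tables agreeing with the values planted so far and $|R_s|$. By subadditivity of entropy, the relative entropies of the $K$ cells with respect to the uniform law sum to at most $\Phi$. By Pinsker's inequality, their average distance is at most $\sqrt{\Phi/(2K)}$.

A message raises $\Phi$ by a nonnegative amount with mean at most $S\ln2$. A planting that does not abort raises it by at most $\ln2$. Counting aborted runs as zero, $\mathbb E\Phi\le(pS+r)\ln2\le2pS$. Hence $\mathbb E(1-\chi)_+\le2\sqrt{pS/K}$.

*Conclusion.* There are at most $pr$ plantings outside block $0$. So (13) gives

$$\frac23\le\frac12+4pr\sqrt{pS/K},$$

and $S\ge K/(576q^5)$. Since $K\ge N^{1/r}/(2q)$, the theorem follows. □

Proof of Corollary 1: Apply Theorem 1 with $2r$ in place of $r$. For small $c_0$ and large $C$, the factor $\beta^{O(1)}$ is at most $N^{1/(2r)}$, and $\nu=O(n)$. This gives $n^{O(r)}$ sweeps.

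For the converse, apply Theorem 2 with $\lfloor r/2\rfloor$ in place of $r$. The assumptions imply $r\le\sqrt n$, so $n^{r/6}\le q\le n^{2r}$. For large $C$, the instances have coefficients of at most $N^{c_0/r}$ bits, and $N^{2/r}/(4q)^6>N^{1/r}$. Hence at least $q$ sweeps are needed. □

## 4 Concluding remarks

The small sufficient partitions of Song and Luedtke can be found while both the master and the number of iterations stay small. For each fixed $r$, a master of size about $N^{1/r}$ permits a polynomial number of iterations, with only a doubly logarithmic dependence on the accuracy. In the range of Corollary 1, the degree of the polynomial must grow linearly with $r$. That lower bound applies to every refinement and merging rule that fits Definition 1.

These results concern iterations and information, and we have not tested the algorithm numerically. Enumerating the candidates takes exponential time, and we do not know whether the same iteration bound can be attained in polynomial time. The lower bound uses long coefficients. This is unavoidable, because cutting-plane methods solve instances with short coefficients in few sweeps. Finally, Lemmas 1 and 3 rely on convexity of the first-stage set, so integer first-stage variables would require a different argument.
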